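# A SHORT PROOF OF TAM'S LOWER SEMICONTINUITY CRITERION IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the possibly nonconvex problem

$$\text{Minimize } c^Tx+\tfrac12x^TDx\quad\text{subject to } Ax\ge b,\ x\ge 0$$

in $\mathbf R^n$, with all of $D,A,c,b$ subject to perturbation. N. N. Tam characterized the data at which its solution map is lower semicontinuous. We give a short, self-contained proof of that theorem. Necessity rests on one growth inequality, and sufficiency on one compactness argument.

*Mathematics subject classification.* 90C20, 90C26, 90C31.

*Key words and phrases.* Nonconvex quadratic program, solution map, lower semicontinuity, level set.

## 1. Introduction

Let $p=(D,A,c,b)$, where $D$ is a real symmetric $n\times n$ matrix, $A\in\mathbf R^{m\times n}$, $c\in\mathbf R^n$ and $b\in\mathbf R^m$. These data define the problem $(P)$:

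$$\begin{aligned}&\text{Minimize}\quad f_p(x):=c^Tx+\tfrac12x^TDx\\ &\text{over}\quad \Delta(A,b):=\{x\in\mathbf R^n: Ax\ge b,\ x\ge0\}.\end{aligned}$$

We write $\mathrm{sol}(p)$ for its set of global minimizers, which may be empty.

Tam [8, Theorem 3.1] proved that $\mathrm{sol}(\cdot)$ is lower semicontinuous at $p$ exactly when the constraints are regular, $\mathrm{sol}(D,A,0,0)=\{0\}$, and $(P)$ has a unique solution. The proof has seven lemmas. It uses linear complementarity, Baire's lemma, second-order optimality conditions, the Frank–Wolfe theorem, a stability result of Robinson, and an upper semicontinuity theorem of Nhan [6]. A closing remark in [8] says that a device of H. X. Phu shortens it, but does not describe the device. The subject is taken up again in [7] and [5]. We have not been able to consult these two texts, so our comparison is with [8] and the later papers below.

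The simplest earlier argument known to us is the one given by Dong [2, Theorem 2.2] for a Hilbert space analogue. It obtains the three necessary conditions from three separate perturbations, with uniqueness coming from a linear perturbation of the objective. For sufficiency it combines three preliminary results:

- an existence lemma, based on a theorem of Frank–Wolfe type;
- the persistence under perturbation of the condition corresponding to $\mathrm{sol}(D,A,0,0)=\{0\}$;
- the upper semicontinuity of the solution map, based on the lower semicontinuity of the feasible set map.

Each of the three needs its own limiting argument. Lara, Tuyen and Nghi [4, Theorem 4.3] follow a similar plan for linear perturbations of a general objective on a fixed set.

The present proof is simpler in both directions. A single estimate for level sets replaces the three preliminary results and the theorems behind them. A single perturbation gives both uniqueness and $\mathrm{sol}(D,A,0,0)=\{0\}$. We assume nothing beyond the compactness of closed bounded subsets of $\mathbf R^n$.

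The ingredients have precedents. Confining perturbed level sets to one compact set is the inf-compactness idea of parametric optimization [1, Proposition 4.4]. Normalizing an unbounded sequence is standard and is used in [2], [3], [4], [8]. In [3], existence of solutions is derived from coercivity. Subtracting a small multiple of the unit matrix from $D$ is Tam's idea [8, Lemma 3.2]. What we add to it is to center the subtracted quadratic at a solution, which makes a separate perturbation for uniqueness unnecessary.

Section 2 shows that the three conditions keep nearby problems solvable, with all their solutions near the original one. Section 3 proves necessity and completes the proof of Tam's theorem.

Throughout, inequalities between vectors, strict or not, hold componentwise. The unit matrix is $E$, and $e=(1,\dots,1)^T\in\mathbf R^m$. Vectors carry the Euclidean norm, matrices the operator norm, and $\|p\|:=\max\{\|D\|,\|A\|,\|c\|,\|b\|\}$. The open ball with center $x$ and radius $r$ is $B(x,r)$. Perturbed data are written $p'=(D',A',c',b')$ or $p_k=(D_k,A_k,c_k,b_k)$, always with a symmetric first entry. We abbreviate $f_p$ to $f$.

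## 2. Solvability and upper semicontinuity

**Definition 2.1.** The constraints of $(P)$ are *regular* if $Ax_0>b$ for some $x_0\ge0$.

Tam's conditions on $p$ are:

(a) the constraints of $(P)$ are regular;

(b) $\mathrm{sol}(D,A,0,0)=\{0\}$;

(c) $\mathrm{sol}(p)$ has exactly one element.

*Remark 2.1.* For the data $(D,A,0,0)$ the origin is feasible and has value $0$. Hence (b) says precisely that

$$v^TDv>0\quad\text{for all } v\in\Delta(A,0)\setminus\{0\}.\tag{2.1}$$

**Theorem 2.1.** *Let* (a), (b), (c) *hold, with* $\mathrm{sol}(p)=\{\bar x\}$, *and let* $r>0$. *Then, for all* $p'$ *close enough to* $p$,

$$\emptyset\ne\mathrm{sol}(p')\subset B(\bar x,r).\tag{2.2}$$

*Proof.* Consider the closed sets

$$L(p',\delta):=\{x\in\Delta(A',b'): f_{p'}(x)\le f(\bar x)+\delta\}.$$

We first show that there is $\delta>0$ such that

$$L(p',\delta)\subset B(\bar x,r)\quad\text{whenever }\|p'-p\|<\delta.\tag{2.3}$$

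If not, the choices $\delta=1/k$ give data $p_k\to p$ and points $x_k$ with $\|x_k-\bar x\|\ge r$ and

$$A_kx_k\ge b_k,\qquad x_k\ge0,\qquad c_k^Tx_k+\tfrac12x_k^TD_kx_k\le f(\bar x)+\tfrac1k.\tag{2.4}$$

Along a subsequence, either $x_k$ converges to a point $x$, or $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ converges to a unit vector $v$. In the first case (2.4) gives $x\in\Delta(A,b)$ and $f(x)\le f(\bar x)$. So $x$ is a solution with $\|x-\bar x\|\ge r$, contrary to (c). In the second case, divide the first two inequalities of (2.4) by $\|x_k\|$ and the third by $\|x_k\|^2$. In the limit $Av\ge0$, $v\ge0$ and $v^TDv\le0$, contrary to (2.1). This proves (2.3).

Fix this $\delta$, take $x_0$ as in Definition 2.1, and put $z=(1-t)\bar x+tx_0$. For a sufficiently small $t\in(0,1)$,

$$z\ge0,\qquad Az>b,\qquad f(z)<f(\bar x)+\delta.$$

With $z$ fixed, the strict inequalities survive small changes of the data. Thus, for $p'$ close to $p$, the set $L(p',\delta)$ contains $z$, and by (2.3) it is compact. So $f_{p'}$ attains a minimum on it. Every point of $\Delta(A',b')$ outside $L(p',\delta)$ has a value larger than this minimum. Therefore $\emptyset\ne\mathrm{sol}(p')\subset L(p',\delta)\subset B(\bar x,r)$. $\square$

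## 3. Lower semicontinuity

We use the same notion as [8].

**Definition 3.1.** The map $\mathrm{sol}(\cdot)$ is *lower semicontinuous* at $p$ if $\mathrm{sol}(p)\neq\emptyset$ and every open set that meets $\mathrm{sol}(p)$ also meets $\mathrm{sol}(p')$ for all $p'$ close enough to $p$.

**Theorem 3.1** (Tam [8]). *Conditions* (a), (b), (c) *together are necessary and sufficient for* $\mathrm{sol}(\cdot)$ *to be lower semicontinuous at* $p=(D,A,c,b)$.

Both (b) and (c) will be read off from the following inequality.

**Lemma 3.1.** *Let* $\mathrm{sol}(\cdot)$ *be lower semicontinuous at* $p$, *and let* $\bar x\in\mathrm{sol}(p)$. *For each* $r>0$ *there is* $\varepsilon>0$ *such that*

$$f(x)-f(\bar x)\ge\varepsilon\left(\|x-\bar x\|^2-r^2\right)\quad\text{for all }x\in\Delta(A,b).\tag{3.1}$$

*Proof.* Up to an additive constant, $f(x)-\varepsilon\|x-\bar x\|^2$ is the objective function for the data $(D-2\varepsilon E,\,A,\,c+2\varepsilon\bar x,\,b)$. By lower semicontinuity, for small $\varepsilon>0$ it has a global minimizer $y$ over $\Delta(A,b)$ that lies in $B(\bar x,r)$. Since $f(y)\ge f(\bar x)$, every $x\in\Delta(A,b)$ satisfies

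$$f(x)-\varepsilon\|x-\bar x\|^2\ \ge\ f(y)-\varepsilon\|y-\bar x\|^2\ \ge\ f(\bar x)-\varepsilon r^2.\qquad\square$$

**Proof of Theorem 3.1.** *Necessity.* Let $\mathrm{sol}(\cdot)$ be lower semicontinuous at $p$, and choose $\bar x\in\mathrm{sol}(p)$.

(a) For small $\eta>0$ the set $\mathrm{sol}(D,A,c,b+\eta e)$ contains a point $x_0$. Then $x_0\ge0$ and $Ax_0\ge b+\eta e>b$.

(b) Let $v\in\Delta(A,0)\setminus\{0\}$. Apply (3.1), with $r=1$, to the feasible points $x=\bar x+tv$, $t>0$. Dividing by $t^2$ and letting $t\to\infty$ gives $\frac12v^TDv\ge\varepsilon\|v\|^2>0$. This is (2.1).

(c) If $x\in\mathrm{sol}(p)$, the left side of (3.1) vanishes, so $\|x-\bar x\|\le r$. As $r>0$ is arbitrary, $x=\bar x$.

*Sufficiency.* Let (a), (b), (c) hold, with $\mathrm{sol}(p)=\{\bar x\}$. An open set that meets $\mathrm{sol}(p)$ contains a ball $B(\bar x,r)$. By (2.2), it meets $\mathrm{sol}(p')$ for all $p'$ close enough to $p$. $\square$

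Recall that $\mathrm{sol}(\cdot)$ is *upper semicontinuous* at $p$ if every open set containing $\mathrm{sol}(p)$ contains $\mathrm{sol}(p')$ for all $p'$ close enough to $p$. We recover [8, Corollary 3.1] without Nhan's theorem.

**Corollary 3.1.** *Lower semicontinuity of* $\mathrm{sol}(\cdot)$ *at* $p$ *implies its upper semicontinuity at* $p$.

*Proof.* Theorem 3.1 gives (a), (b), (c), and the inclusion in (2.2) is then the required property. $\square$

*Remark 3.1.* No step uses polyhedrality. The constraints may be replaced by $x\in K$, $Ax-b\in C$, where $K\subset\mathbf R^n$ and $C\subset\mathbf R^m$ are fixed closed convex cones and $\operatorname{int}C\ne\emptyset$. The statements and proofs remain valid if $Ax>b$ is read as $Ax-b\in\operatorname{int}C$ and $e$ is taken in $\operatorname{int}C$.

## References

1. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems,* Springer, New York, 2000.
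2. V. V. Dong, *Some stability properties of parametric quadratically constrained nonconvex quadratic programs in Hilbert spaces,* arXiv:1706.02953, 2017.
3. V. T. Hieu, *A regularity condition in polynomial optimization,* arXiv:1808.06100, 2018.
4. F. Lara, N. V. Tuyen and T. V. Nghi, *Weak sharp minima at infinity and solution stability in mathematical programming via asymptotic analysis,* arXiv:2410.04695, 2024.
5. G. M. Lee, N. N. Tam and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study,* Springer, New York, 2005.
6. N. H. Nhan, *On the Stability of Linear Complementarity Problems and Quadratic Programming Problems,* Master thesis, University of Hue, 1995 (as cited in [8]).
7. H. X. Phu and N. D. Yen, *On the stability of solutions to quadratic programming problems,* Math. Program. **89** (2001), 385–394.
8. N. N. Tam, *On continuity properties of the solution map in quadratic programming,* Acta Math. Vietnam. **24** (1999), 47–61.
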